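\documentclass[letterpaper,12pt]{scrartcl}

\usepackage[american]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\addtokomafont{sectioning}{\rmfamily}

\title{\Large\textbf{Short proofs for fast ultrametric matrix-vector multiplication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Abstract.} Hofmann and Oertel showed that a nonnegative symmetric matrix whose off-diagonal entries satisfy the ultrametric inequality can be encoded as a tree with quadratically many operations, after which each matrix-vector product takes linearly many. We prove this by repeatedly merging two rows that agree outside their own two columns. No decomposition theorem is needed, and nonnegativity is not used. We also give a short independent proof that the original algorithms are correct.
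\end{abstract}

\section{Introduction}

Ultrametric matrices are usually dense, but their entries are highly redundant. They occur in the theory of inverse M-matrices, treated by Dellacherie, Mart{\'\i}nez, and San Mart{\'\i}n~\cite{dms}, and as covariance matrices of phylogenetic trees, as in the work of Gorman and Lladser~\cite{gl}. Hofmann and Oertel~\cite{ho} turn this redundancy into a fast method. They encode an essentially ultrametric $n\times n$ matrix~$A$ (Definition~\ref{def:ultra}) as a tree with~$\mathcal{O}(n^2)$ operations, and their main theorem states that two passes through this tree, at a cost of~$\mathcal{O}(n)$, produce~$Ax$ for any vector~$x$.

Their proof has four stages. It imports the theorem of Nabben and Varga~\cite{nv} that ultrametric matrices are completely reducible, deduces a lemma on row minima, establishes the properties of the tree by an induction over permuted block matrices, and rearranges a double sum along a path of the tree. The last stage can be shortened with the expansion of a strictly ultrametric matrix into rank-one matrices~\cite[Theorem~2.2]{nv}, see also~\cite[Section~1]{gl}. This is the shortest earlier route we know. It still requires one to prove reducibility, to iterate it to obtain nested index sets and the expansion, and to compute these sets. The recent methods of Kozma, Lee, and Opler~\cite{klo} for bounded twin-width are related, but concern binary matrices.

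The purpose of this article is to remove this machinery. We start from a largest off-diagonal entry instead of a smallest one. The two rows it joins agree outside their own two columns, so five arithmetic operations reduce a product of size~$n$ to one of size~$n-1$. One scan of the matrix and one sort find all the pairs to be merged. The whole proof consists of three uses of the ultrametric inequality and one induction. It involves no block decomposition, no hierarchy of clusters, and no summation along paths. Since the theorems in~\cite{ho} are phrased in terms of two particular algorithms, we also prove them in that form. There, testing the output on a standard basis vector makes the double sum disappear. Either proof alone yields both operation bounds, and neither relies on a cited result.

Several ingredients are classical. Removing a closest pair is a standard way to reconstruct the tree of an ultrametric, see Semple and Steel~\cite[Chapter~7]{ss} and Roch~\cite{roch}. Quadratic tree constructions also predate~\cite{ho}; one is given by Gusfield~\cite{gusfield}. Our encoding is the pointer representation of Sibson~\cite{sibson}, with the orders of indices and values reversed. Jacobs, Trevisan, and Tura~\cite{jtt} eliminate pairs of twin vertices to diagonalize adjacency matrices of cographs by congruence in linear time, and Bj\"orklund and Lingas~\cite{bl} share work between similar rows in matrix products. Our contribution is to multiply directly along the merges, so that no representation theorem for the matrix has to be proved.

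\textbf{Outline.} Section~\ref{sec:encoding} finds the pairs to be merged, and Section~\ref{sec:mult} uses them to multiply. Section~\ref{sec:original}, which needs only Definition~\ref{def:ultra}, treats the algorithms of Hofmann and Oertel.

We close the introduction with our conventions. For~$I\subseteq\{1,\ldots,n\}$, the principal submatrix of~$A$ and the subvector of~$x$ indexed by~$I$ are written~$A_I$ and~$x_I$. The $j$th standard basis vector is~$e_j$. As in the proofs of~\cite{ho}, arithmetic is exact, and each arithmetic operation or comparison has unit cost.

\section{Basic properties and tree encoding}\label{sec:encoding}

The following notion goes back to Mart{\'\i}nez, Michon, and San Mart{\'\i}n~\cite{mms}. We use the variant with unrestricted diagonal from~\cite{ho}.

\begin{definition}\label{def:ultra}
A symmetric matrix~$A=[a_{ij}]\in\mathbb{R}^{n\times n}$ is \emph{essentially ultrametric} if
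\begin{equation}\label{eq:ultra}
    a_{ij}\ge\min\{a_{ik},a_{kj}\}\quad\text{for all pairwise distinct } i,j,k.
\end{equation}
\end{definition}

In~\cite{ho} the entries are also required to be nonnegative, which we do not need. Algorithm~\ref{algo:encode} records the first maximum to the left of the diagonal in each row and sorts the rows by these maxima. Since~$\pi(k)<k$, the edges~$(\pi(k),k)$ form a tree with root~$1$. Figure~\ref{fig:example} shows this tree for the example matrix of~\cite{ho}.

\begin{algorithm}[ht]
\caption{Pointer Tree Construction}\label{algo:encode}
\begin{algorithmic}[1]
\Require essentially ultrametric matrix~$A=[a_{ij}]\in\mathbb{R}^{n\times n}$
\Ensure parents~$\pi$, weights~$\lambda$, and an order~$k_1,\ldots,k_n$ of the indices
\For{$k=2,\ldots,n$}
    \State $\lambda(k)\gets\max\{a_{kj}:j<k\}$
    \State $\pi(k)\gets\min\{j<k:a_{kj}=\lambda(k)\}$
\EndFor
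\State $k_1\gets 1$
\State sort $2,\ldots,n$ into $k_2,\ldots,k_n$ with $\lambda(k_2)\le\dots\le\lambda(k_n)$, breaking ties arbitrarily
\end{algorithmic}
\end{algorithm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={draw,thick,circle,inner sep=1mm}]
\node at (-4,0.7) {$A=\begin{bmatrix}0&1&3&1\\1&3&1&2\\3&1&5&1\\1&2&1&1\end{bmatrix}$};
\node[v] (1) at (0,1.4) {$1$};
\node[v] (2) at (3,1.4) {$2$};
\node[v] (3) at (0,0) {$3$};
\node[v] (4) at (3,0) {$4$};
\draw[->,thick] (1) -- node[above] {\footnotesize$\lambda(2)=1$} (2);
\draw[->,thick] (1) -- node[right] {\footnotesize$\lambda(3)=3$} (3);
\draw[->,thick] (2) -- node[right] {\footnotesize$\lambda(4)=2$} (4);
\end{tikzpicture}
\caption{A matrix and its pointer tree. The order is~$(k_1,k_2,k_3,k_4)=(1,2,4,3)$.}\label{fig:example}
\end{figure}

We write~$I_m\coloneqq\{k_1,\ldots,k_m\}$. The next theorem says that within~$I_m$ the last index can be merged with its parent.

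\begin{theorem}\label{thm:twins}
Apply Algorithm~\ref{algo:encode} to an essentially ultrametric matrix~$A\in\mathbb{R}^{n\times n}$. Let~$2\le m\le n$, $k=k_m$, and~$h=\pi(k)$. Then~$h\in I_{m-1}$, and~$a_{jh}=a_{jk}$ for all~$j\in I_m\setminus\{h,k\}$.
\end{theorem}
\begin{proof}
If~$h=1$, then~$h\in I_{m-1}$. Otherwise~$\pi(h)<h<k$, and the minimality of~$h$ together with~\eqref{eq:ultra} gives
\begin{equation*}
    \lambda(k)>a_{k,\pi(h)}\ge\min\{a_{kh},a_{h,\pi(h)}\}=\min\{\lambda(k),\lambda(h)\}.
\end{equation*}
So~$\lambda(h)<\lambda(k)$, and again~$h\in I_{m-1}$.

For~$j<i$ in~$I_m$ we have~$a_{ij}\le\lambda(i)\le\lambda(k)=a_{kh}$, so~$a_{kh}$ is a largest off-diagonal entry of~$A_{I_m}$. For~$j\in I_m\setminus\{h,k\}$ it follows that
\begin{equation*}
    a_{jh}\ge\min\{a_{jk},a_{kh}\}=a_{jk}\ge\min\{a_{jh},a_{hk}\}=a_{jh}.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:encode}
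For an essentially ultrametric matrix~$A\in\mathbb{R}^{n\times n}$, Algorithm~\ref{algo:encode} finds the pairs of Theorem~\ref{thm:twins} with~$\mathcal{O}(n^2)$ operations, and its output consists of~$\mathcal{O}(n)$ numbers.
\end{corollary}
\begin{proof}
It scans the lower triangle of~$A$ once and sorts~$n-1$ numbers. It keeps at most three numbers per index.
\end{proof}

\section{Fast multiplication by merging}\label{sec:mult}

Algorithm~\ref{algo:mult} adds~$x_k$ to~$x_h$, solves the problem without the index~$k$, and then supplies the two terms that involve the entry~$a_{kh}$. The diagonal is handled at the end.

\begin{algorithm}[ht]
\caption{Multiplication by Merging}\label{algo:mult}
\begin{algorithmic}[1]
\Require output of Algorithm~\ref{algo:encode} for~$A$, diagonal of~$A$, vector~$x\in\mathbb{R}^n$
\Ensure $y=Ax$
\State \Call{Merge}{$n$}
\State $y_i\gets y_i+a_{ii}x_i$ for $i=1,\ldots,n$\label{line:diag}
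\Statex
\Procedure{Merge}{$m$}\Comment{$x,y$ are global and $k,h,c$ are local}
\If{$m=1$}
    \State $y_1\gets 0$
\Else
    \State $k\gets k_m$,\quad $h\gets\pi(k)$,\quad $c\gets x_h$
    \State $x_h\gets c+x_k$
    \State \Call{Merge}{$m-1$}
    \State $x_h\gets c$\label{line:restore}
    \State $y_k\gets y_h+\lambda(k)\,x_h$\label{line:k}
    \State $y_h\gets y_h+\lambda(k)\,x_k$\label{line:h}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

For the matrix in Figure~\ref{fig:example} and~$x=(1,-1,0,2)^\top$, the calls with~$m=2,3,4$ end with~$(y_1,y_2)=(1,1)$, with~$(y_1,y_2,y_4)=(1,5,-1)$, and with~$y=(1,5,4,-1)^\top$, respectively. Line~\ref{line:diag} then gives~$Ax=(1,2,4,1)^\top$.

\begin{theorem}\label{thm:mult}
For every essentially ultrametric matrix~$A\in\mathbb{R}^{n\times n}$ and every~$x\in\mathbb{R}^n$, Algorithm~\ref{algo:mult} returns~$y=Ax$.
\end{theorem}
\begin{proof}
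Let~$B=[b_{ij}]$ be~$A$ with its diagonal set to zero. We show by induction on~$m$ that, whatever the current vector~$x$, the call \textsc{Merge}$(m)$ returns with~$x$ unchanged and with~$y_{I_m}=B_{I_m}x_{I_m}$. The case~$m=n$ and Line~\ref{line:diag} then prove the theorem.

The case~$m=1$ is clear. For~$m\ge2$ put~$J=I_m\setminus\{h,k\}$. By Theorem~\ref{thm:twins}, we have~$I_{m-1}=J\cup\{h\}$ and~$b_{jh}=b_{jk}$ for~$j\in J$. So by induction, after Line~\ref{line:restore} the vector~$x$ is restored and
\begin{equation*}
    y_j=b_{jh}(x_h+x_k)+\sum_{i\in J}b_{ji}x_i\quad(j\in J),
    \qquad
    y_h=\sum_{i\in J}b_{hi}x_i=\sum_{i\in J}b_{ki}x_i.
\end{equation*}
Thus~$y_j$ is already correct for~$j\in J$. The value~$y_h$ lacks only the term~$\lambda(k)x_h$ to be correct for row~$k$, and only the term~$\lambda(k)x_k$ to be correct for row~$h$. Lines~\ref{line:k} and~\ref{line:h} add these terms.
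\end{proof}

\begin{corollary}\label{cor:mult}
After~$\mathcal{O}(n^2)$ operations to encode an essentially ultrametric matrix~$A\in\mathbb{R}^{n\times n}$ as a pointer tree, each product~$Ax$ takes~$\mathcal{O}(n)$ operations. The arithmetic on entries consists of~$3n-2$ multiplications and~$4n-3$ additions.
\end{corollary}
\begin{proof}
The encoding is covered by Corollary~\ref{cor:encode}. Each of the~$n-1$ merges takes constant time, with two multiplications and three additions. Line~\ref{line:diag} takes~$n$ of each.
\end{proof}

\section{The original algorithms}\label{sec:original}

We now turn to Algorithms~1 and~2 of Hofmann and Oertel~\cite{ho}, which we restate as recurrences.

Their \emph{construction} starts with a root~$r$ and the index set~$I(r)=\{1,\ldots,n\}$. At a vertex~$u$, let~$i=\min I(u)$. If~$I(u)=\{i\}$, then~$u$ is a leaf, which we call leaf~$i$, and~$f(u)=a_{ii}$. Otherwise~$f(u)=\min\{a_{ij}:j\in I(u)\setminus\{i\}\}$, and the construction continues at two children~$v$ and~$w$ with
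\begin{equation*}
    I(w)=\{j\in I(u)\setminus\{i\}:a_{ij}=f(u)\}\quad\text{and}\quad I(v)=I(u)\setminus I(w).
\end{equation*}
Their \emph{multiplication} first works upwards, setting~$s(u)=x_i$ at leaf~$i$ and~$s(u)=s(v)+s(w)$ at a vertex with children~$v$ and~$w$. It then works downwards, setting
\begin{equation}\label{eq:down}
    p(u)=p(u')+\big(f(u)-f(u')\big)\,s(u),
\end{equation}
where~$u'$ is the parent of~$u$ and~$p(r')=f(r')=0$ by convention. The last summand is called~$t(u)$ in~\cite{ho}. The output~$y_i$ is the value of~$p$ at leaf~$i$.

\begin{theorem}[Hofmann and Oertel]\label{thm:original}
Let~$A\in\mathbb{R}^{n\times n}$ be essentially ultrametric and let~$x\in\mathbb{R}^n$.
\begin{itemize}
    \item[(a)] The construction terminates with a binary tree on~$2n-1$ vertices, with one leaf for each index. It takes~$\mathcal{O}(n^2)$ operations, and the multiplication takes~$\mathcal{O}(n)$.
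    \item[(b)] If~$j$ and~$k$ belong to the index sets of different children of~$u$, then~$a_{jk}=f(u)$.
    \item[(c)] The multiplication returns~$y=Ax$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Each split has two nonempty parts, so~$n-1$ splits lead to the~$n$ singletons. The construction spends~$\mathcal{O}(n)$ operations per vertex and the multiplication~$\mathcal{O}(1)$.

(b) Let~$j\in I(v)$ and~$k\in I(w)$, so that~$a_{ik}=f(u)$ for~$i=\min I(u)$. If~$j=i$, we are done. Otherwise~$a_{ij}>a_{ik}$. Then~$a_{ik}\ge\min\{a_{ij},a_{jk}\}$ forces~$a_{ik}\ge a_{jk}$, while~$a_{jk}\ge\min\{a_{ji},a_{ik}\}=a_{ik}$.

(c) The output is linear in~$x$, so we may take~$x=e_j$. Then~$s$ is~$1$ on the path from~$r$ to leaf~$j$ and~$0$ elsewhere. By~\eqref{eq:down}, we get~$p=f$ on this path, and every other vertex copies~$p$ from its parent. Hence~$y_j=a_{jj}$. For~$k\ne j$ we get~$y_k=f(u)$, where~$u$ is the vertex at which the path to leaf~$k$ branches off, and this equals~$a_{kj}$ by~(b).
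\end{proof}

Part~(c) is Theorem~3.1 of~\cite{ho}. Parts~(a) and~(b) give Corollaries~2.5 and~3.2 and Theorem~2.4 of that article. The one further assertion of the latter, that each~$A_{I(u)}$ is essentially ultrametric, holds because~\eqref{eq:ultra} and nonnegativity pass to all principal submatrices. The argument for~(b) is the classical fact that ultrametric triangles are isosceles. It applies directly to the split chosen by the algorithm, and so replaces the reducibility theorem, the lemma on row minima, and the induction over block matrices.

\end{document}
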